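# Data-Driven Abstractions with Dimension-Free Exponents under Independent Noise of Bounded Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstractions learned from data usually estimate transition probabilities in every cell of a grid. For accuracy $\varepsilon$, their size and sample complexity are then powers of $1/\varepsilon$ whose exponents grow with the state dimension $n$. We show that independent noise components remove $n$ from both exponents, even when every successor coordinate depends on the whole state.

We consider unknown $L$-Lipschitz systems on the unit cube with a finite input set $U$, observed through transitions from uniformly random states. The transition densities and a known product initial density are bounded by $K$. We learn a single factored Markov decision process that, with high confidence, predicts within $\varepsilon$ the probability of every specification of horizon $H$, under every controller that observes the state through a partition into $J$ boxes. Its size and the number of samples are polynomial in $n,K,J,H,L^H,|U|$ and $1/\varepsilon$.

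With the other parameters fixed, $O(\varepsilon^{-5/2}\log(1/\varepsilon))$ samples suffice in every dimension, and the exponent $5/2$ is optimal for $n\ge10$. Without independence, the exponent is at least $(n+2)/2$. These constructions are not computationally efficient, and under a noisy XOR hypothesis, polynomial-time methods need exponent $n/2$. If the marginal densities have bounded variation, one specification and controller can be verified in near-linear time from $O(\varepsilon^{-2})$ samples.

## 1 Introduction

A finite abstraction reduces the verification of a stochastic system to the analysis of a Markov decision process (MDP). When the dynamics are unknown, the abstraction has to be learned from observed transitions. The usual approach partitions the state space and bounds the transition probabilities out of each cell [1–4]. A grid with $\kappa$ intervals per axis has $\kappa^n$ cells, and every cell needs its own data.

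Nazeri, Mathiesen, Soudjani and Abate [1] proposed to reduce this cost when the successor coordinates are conditionally independent. Their abstraction stores $n$ marginals per cell in place of a joint distribution, which saves much memory. It still has $\kappa^n$ states, however, and the sample bound of [1] improves on the unfactored one by a factor of at most two. This leaves open whether independence can change the statistical difficulty of the problem when no sparsity of the dependency graph is available.

In this paper we show that it can. Individual transition probabilities cannot be learned from few samples, but verification does not need them. Under independent noise, the state distribution at each time is a mixture of product densities. Two such mixtures are close as soon as they give similar mass to all rectangles of a grid, and rectangle masses can be estimated from a number of samples proportional to $n\kappa$. We therefore fit a small factored model that reproduces these masses. Its individual transitions may be wrong, yet its observation sequences have almost the right law.

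Our contributions are the following. They concern Lipschitz systems with independent noise and densities bounded by $K$, unless stated otherwise.

- **An abstraction of polynomial size, learned from polynomially many samples.** It is accurate simultaneously for all specifications of horizon $H$ and all controllers that observe one of $J$ boxes. The polynomial is in $n,K,J,H,L^H,|U|,1/\varepsilon$ (Theorem 1).
- **The optimal sample exponent in $1/\varepsilon$.** It is at most $5/2$ in every dimension and exactly $5/2$ for $n\ge10$ (Theorems 2 and 3, Corollary 2).
- **An exponential separation.** Without independence the exponent is at least $(n+2)/2$, and at $\varepsilon=\Theta(1/n)$ the sample size is exponential in $n$ (Theorem 4).
- **Running time.** We give a conditional lower bound for efficient methods (Theorem 5), and a near-linear-time verifier for marginals of bounded variation (Theorem 6).

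Our guarantee is narrower than that of [1], which needs no density bound and covers every initial state, full state feedback and infinite horizons. We need a random initial state, controllers with finitely many observations, and uniformly sampled data. Moreover, $K$ is exponential in $n$ when the noise is narrow along every axis. Remark 4 shows that the restrictions on the initial state and on the controller, and the dependence on $K$, cannot simply be dropped.

**Paper Organization.** Section 2 reviews related work and Section 3 fixes notation. Section 4 states the assumptions and problems. Section 5 constructs the abstraction and proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes. The appendices treat running time.

## 2 Related Work

Interval abstractions of unknown Lipschitz systems were built from noisy transitions in [2] and factored in [1]. Gracia and Lahijanian [3] obtain asymptotically optimal abstractions for finite horizons, assuming Lipschitz dynamics and bounded densities as we do. They use a simulator at every cell. Zhang and Soudjani [4] estimate smooth kernels at the rate $N^{-1/(n+3)}$. All of these methods have a cost that is exponential in $n$ through the accuracy.

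Factored models have been used for abstracting known systems [5] and for learning finite MDPs [6, 7]. Their sample bounds scale with the number of parent configurations of a variable. For a complete dependency graph, this is the number of states.

In off-policy evaluation, small classes of density ratios and value functions can replace a model [8]. Closest in spirit is the work of Huang, Chen and Jiang [9], who learn state distributions forward in time in low-rank MDPs whose density features are known or lie in a given finite class. Our kernels have no rank bound. Vandermeulen and Ledent [10] obtain dimension-free exponents for estimating mixtures of a fixed number of Lipschitz product densities. Our mixtures have arbitrarily many components, which need not be continuous.

We borrow several tools. Random abstract states with normalized weights are due to Rust [11], who used them for known models. Testing against rectangles is the cut norm of Frieze and Kannan [12], and our fitting rule is a minimum-distance estimator in the sense of Yatracos [13]. The correction in Section 5.3 is doubly robust [14]. Theorem 3 uses the second-moment method for spiked tensors [15], and Theorem 4 adapts a phenomenon known for missing-data functionals [16]. The appendices use the link between tensors and random XOR formulas [17, 18], and sparse grids [19].

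## 3 Preliminaries

Let $X=[0,1)^n$ and $[m]=\{1,\dots,m\}$. On $X$ we use the maximum norm $\|\cdot\|$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_2$ refer to Lebesgue measure. For a density $\nu$ we write $\nu(C)=\int_C\nu$.

### 3.1 Boxes and Rectangles

A *box* is a possibly empty product of intervals $[a_i,b_i)$. The *$\kappa$-grid* divides each axis into $\kappa$ equal intervals, and $E_\kappa$ replaces a function by its average on each cell. A *$\kappa$-rectangle* is a product $C_1\times\dots\times C_n$ in which each $C_i$ is a union of grid intervals. There are at most $2^{n\kappa}$ of them. We call $\kappa$ *dyadic* if it is a power of two.

Given a partition of $X$ into $J$ boxes, let $\mathcal G(\rho)$ be the set of functions $X\to[-1,1]$ that are $\rho$-Lipschitz on each box. The faces of the boxes lie on at most $2nJ$ axis-parallel hyperplanes.

### 3.2 Product Densities

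Fix $K\ge1$. Let $\mathcal P$ be the set of probability densities $p(x)=\prod_i p_i(x_i)$ on $X$ with $p\le K$. Note that $E_\kappa$ maps $\mathcal P$ into itself. A *$\mathcal P$-mixture* is an integral of members of $\mathcal P$ against a measure of mass at most one.

**Lemma 1 (Rectangles test products).** *Suppose $|\int_C d|\le\eta$ for every $\kappa$-rectangle $C$. Let $q=\prod_i q_i\le K$ have nonnegative factors that are constant on the intervals of the $\kappa$-grid. Then $|\langle q,d\rangle|\le K\eta$.*

*Proof.* Assume $q\ne0$. Take independent uniform $r_i\in[0,1]$ and put $C=\prod_i\{q_i>r_i\max q_i\}$. This is a $\kappa$-rectangle, and $q=(\max q)\,\mathbb E 1_C$. ∎

The next lemma is where product structure is used. It turns agreement on rectangles into agreement on all piecewise Lipschitz functions, with exponents that do not depend on $n$.

**Lemma 2 (Comparison of mixtures).** *Let $\nu,\hat\nu$ be $\mathcal P$-mixtures with $|\hat\nu(C)-\nu(C)|\le\eta\sqrt\kappa$ for every dyadic $\kappa$ and every $\kappa$-rectangle $C$. Then every $g\in\mathcal G(\rho)$ satisfies*
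$$|\langle\hat\nu-\nu,g\rangle|\le15\sqrt{K\eta}\,(\rho+2nJ)^{1/4}.$$

*Proof.* Put $d=\hat\nu-\nu$. Both $E_\kappa\hat\nu$ and $E_\kappa\nu$ are mixtures of functions to which Lemma 1 applies. Hence
$$\|E_\kappa d\|_2^2=\langle E_\kappa\hat\nu,d\rangle-\langle E_\kappa\nu,d\rangle\le2K\eta\sqrt\kappa.\tag{1}$$

Put $r=\rho+2nJ$. The face hyperplanes cut at most a fraction $2nJ/\kappa$ of the cells. On those cells the variance of $g$ is at most $1$, and on the others it is at most $\min\{1,(\rho/\kappa)^2\}\le\rho/\kappa$. Thus $\|g-E_\kappa g\|_2^2\le r/\kappa$.

Choose a dyadic $\kappa_0\in[r,2r)$ and let $\kappa_j=2^j\kappa_0$. In $L^2$,
$$g=E_{\kappa_0}g+\sum_{j\ge0}(E_{\kappa_{j+1}}-E_{\kappa_j})g.$$
The first term has norm at most $1$. The $j$-th summand has norm at most $2^{-j/2}$ and is constant on the $\kappa_{j+1}$-grid. By (1) and Cauchy–Schwarz,
$$|\langle d,g\rangle|\le\sqrt{2K\eta}\,\kappa_0^{1/4}\Big(1+\sum_{j\ge0}2^{(j+1)/4-j/2}\Big)\le15\sqrt{K\eta}\,r^{1/4}.\qquad∎$$

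## 4 Problem Statement

We consider the system
$$x[k+1]=f(x[k],u[k],v[k])\in X,$$
where $u[k]$ belongs to a finite set $U$ and the noise $v[k]$ is i.i.d. and independent of $x[0]$. Neither $f$ nor the noise law is known. We write $T(\cdot\mid x,u)$ for the transition kernel and $T_ug(x)=\mathbb E\,g(f(x,u,v))$.

**Assumption 1 (Independent noise).** The $i$-th coordinate of $f$ has the form $f_i(x,u,v_i)$, and $v_1,\dots,v_n$ are independent.

**Assumption 2 (Lipschitz dynamics).** For a known $L\ge1$, we have $\|f(x,u,v)-f(x',u,v)\|\le L\|x-x'\|$ for all $x,x',u,v$.

**Assumption 3 (Bounded densities).** For a known $K$, each $T(\cdot\mid x,u)$ has a density $t(\cdot\mid x,u)\le K$. The initial state has a known density $p_0\in\mathcal P$.

Assumptions 1 and 2 are those of [1], whose coordinate-wise Euclidean constants $L^i$ give $L=\max\{1,\sqrt n\max_iL^i\}$. Assumptions 1 and 3 imply $t(\cdot\mid x,u)\in\mathcal P$. The densities need not be continuous.

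**Definition 1 (Dataset).** A *batch* contains, for each $u\in U$, $N$ independent transitions $(x_j^u,y_j^u)$, where $x_j^u$ is uniform on $X$ and $y_j^u\sim T(\cdot\mid x_j^u,u)$. Different inputs and different batches are sampled independently.

**Definition 2 (Task).** Fix $J$ and $H$. A *task* $\tau$ consists of:

- a partition of $X$ into boxes $B_1,\dots,B_J$, where the observation $o_k$ is the index of the box containing $x[k]$;
- a scheduler $\sigma$ that selects $u[k]=\sigma(o_0\dots o_k)$; and
- a specification $\varphi\subseteq[J]^H$.

We write $P(\tau)$ for the probability that $o_0\dots o_{H-1}\in\varphi$.

The boxes describe both the labels and the decision regions of the controller. Tasks thus include decision-tree controllers with arbitrary memory of past observations. If the states of a finite MDP are located at points of $X$, every task can also be run on that MDP. We denote the resulting probability by $\hat P(\tau)$.

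**Problem 1 (Verification).** Given $\varepsilon,\beta\in(0,1)$, learn a finite MDP such that, with probability at least $1-\beta$, $|\hat P(\tau)-P(\tau)|\le\varepsilon$ for all tasks $\tau$.

**Problem 2 (Control Synthesis).** Given a family of tasks, select one whose probability is within $2\varepsilon$ of the supremum over the family, together with a lower bound on that probability, both with confidence $1-\beta$.

Throughout, we use
$$\Lambda=8nJKHL^H,\qquad \ell=n\ln(2N)+H\ln(2J)+\ln\frac{|U|}\beta,\qquad \delta=3K\sqrt{\ell/N},$$
and we take $N$ large enough that $\delta\le1/2$.

## 5 Data-Driven Abstraction Framework

Section 5.1 describes the model, and Section 5.2 fits it to data and proves its accuracy. Section 5.3 lowers the sample exponent from $4$ to $5/2$.

### 5.1 Abstraction

**States.** There are $H$ layers of $N$ states each. State $s$ of layer $k\in\{0,\dots,H-1\}$ is located at a point $\xi_{k,s}$. These points are drawn independently and uniformly from $X$.

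**Labelling.** For a given partition, a state emits the index of the box containing its location. The model itself does not depend on the partition.

**Actions.** The action set is $U$.

**Transitions.** Let $\kappa^*$ be the least dyadic number with $\kappa^*\ge\delta^{-2}$. Each state and action carries a *row* $p_{k,s,u}\in\mathcal P$ that is constant on the cells of the $\kappa^*$-grid. A density $p$ induces the distribution
$$\omega_{k,s}(p)=\frac{p(\xi_{k,s})}{\sum_{s'}p(\xi_{k,s'})}$$
on layer $k$, taken to be uniform if the denominator vanishes. The initial distribution is $\omega_{0,\cdot}(p_0)$. For $k<H-1$, action $u$ leads from $(k,s)$ to the distribution $\omega_{k+1,\cdot}(p_{k,s,u})$.

**Remark 1 (Memory Complexity).** A row is stored as $n$ marginals, as in [1]. Since $\kappa^*\le N$, all rows together take at most $nH|U|N^2$ numbers. The $n$-dimensional grid is never stored.

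### 5.2 Learning the rows from data

Let $\mathcal R_0=\{p_0\}$, and let $\mathcal R_k$ be the set of rows of layer $k-1$. For $p\in\mathcal R_k$, a box $B$ and an input $u$, we compare three descriptions of where the mass of $p$ in $B$ goes in one step:
$$\begin{aligned}
\nu_{p,B,u}&=\int_Bp(x)\,t(\cdot\mid x,u)\,dx&&\text{(system)},\\
\hat\nu_{p,B,u}&=\sum_s\omega_{k,s}(p)1_B(\xi_{k,s})\,p_{k,s,u}&&\text{(model)},\\
\tilde\nu_{p,B,u}(C)&=\frac1N\sum_jp(x_j^u)1_B(x_j^u)1_C(y_j^u)&&\text{(batch }k).
\end{aligned}$$
The first two are $\mathcal P$-mixtures.

> **Algorithm 1.** Draw the locations. For $k=0,\dots,H-1$, choose any rows for layer $k$ such that
> $$|\hat\nu_{p,B,u}(C)-\tilde\nu_{p,B,u}(C)|\le3\delta\sqrt\kappa\tag{2}$$
> for all $p\in\mathcal R_k$, boxes $B$, inputs $u$, dyadic $\kappa\le\kappa^*$ and $\kappa$-rectangles $C$. If no such rows exist, use uniform rows.

Only finitely many boxes differ on the sample points and locations. Hence (2) is a finite system of polynomial inequalities in the marginals. Every choice made in this section is from a semialgebraic or finite set, and can therefore be made measurably.

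**Lemma 3 (Agreement on rectangles).** *With probability at least $1-\beta$,*
$$|\hat\nu_{p,B,u}(C)-\nu_{p,B,u}(C)|\le4\delta\sqrt\kappa$$
*for all layers $k$, all $p\in\mathcal R_k$, all $B$ and $u$, all dyadic $\kappa$ and all $\kappa$-rectangles $C$.*

*Proof.* Condition on the batches and locations of the layers before $k$. This fixes $\mathcal R_k$, which has at most $N|U|$ members. We drop the subscripts $p,B,u$ and define
$$\nu^*(C)=\frac1N\sum_sp(\xi_{k,s})1_B(\xi_{k,s})\,T(C\mid\xi_{k,s},u).$$
Both $\tilde\nu(C)$ and $\nu^*(C)$ are averages of $N$ i.i.d. variables in $[0,K]$ with mean $\nu(C)$.

*Concentration.* First consider boxes with corners in $N^{-1}\mathbb Z^n$. Over all layers, scale $\kappa$ then involves at most $M_\kappa=2HN|U|^2(2N)^{2n}2^{n\kappa}$ averages, and $\ln(2^{\kappa+1}M_\kappa/\beta)\le5\kappa\ell$. Apply Hoeffding's inequality with total failure probability $2^{-\kappa}\beta$ at scale $\kappa$. With probability at least $1-\beta$, every deviation is at most $K\sqrt{5\kappa\ell/(2N)}\le0.6\,\delta\sqrt\kappa$.

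An arbitrary box lies between two such boxes whose volumes differ by at most $2n/N$. The averages are monotone in $B$, and $2nK/N\le\delta/6$. Thus, for all boxes,
$$|\tilde\nu(C)-\nu(C)|\le\delta\sqrt\kappa,\qquad|\nu^*(C)-\nu(C)|\le\delta\sqrt\kappa.\tag{3}$$

*Feasibility.* Consider the rows $E_{\kappa^*}t(\cdot\mid\xi_{k,s},u)$. For dyadic $\kappa\le\kappa^*$ they give $\hat\nu(C)=\nu^*(C)/Z$, where $Z=N^{-1}\sum_sp(\xi_{k,s})$. Taking $B=C=X$ and $\kappa=1$ in (3) shows that $|Z-1|\le\delta$. Therefore $|\hat\nu(C)-\nu^*(C)|=\hat\nu(C)|1-Z|\le\delta$, and these rows satisfy (2).

The algorithm thus finds a solution, and (2) and (3) give the claim for $\kappa\le\kappa^*$. For $\kappa>\kappa^*$ the claim is trivial, since $\delta\sqrt\kappa\ge1$. ∎

**Lemma 4 (Regularity).** *If $g\in\mathcal G(\rho)$, then $T_ug$ is $L(\rho+8nJK)$-Lipschitz on $X$.*

*Proof.* Let $y=f(x,u,v)$ and $y'=f(x',u,v)$, so that $\|y-y'\|\le r:=L\|x-x'\|$. If $y$ and $y'$ share a box, then $|g(y)-g(y')|\le\rho r$. Otherwise the difference is at most $2$, and $y$ lies within distance $r$ of a face hyperplane. The latter event has probability at most $4nJKr$. ∎

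**Soundness.** Fix a task. For a word $w$ of length $k\le H$, let $\mu_w$ be the density of $x[k]$ restricted to the event $o_0\dots o_{k-1}=w$.

In the abstraction, let $\hat w_k$ be the first $k$ observations. Let $p^{(k)}$ be the row of the state and action at time $k-1$, with $p^{(0)}=p_0$. Put $\hat\mu_w=\mathbb E[1\{\hat w_k=w\}\,p^{(k)}]$. Then $\mu_w$ and $\hat\mu_w$ are $\mathcal P$-mixtures, and their masses are the probabilities of $w$ in the system and in the model.

**Proposition 1.** *On the event of Lemma 3, for every task, every $k\le H$ and all functions $g_w\in\mathcal G(\rho)$ indexed by $w\in[J]^k$,*
$$\Big|\sum_{|w|=k}\langle\hat\mu_w-\mu_w,g_w\rangle\Big|\le30HJ\sqrt{K\delta}\,\big((1+\rho)\Lambda\big)^{1/4}.$$

*Proof.* Extend the family to shorter words by
$$g_w=\sum_o1_{B_o}T_{\sigma(wo)}g_{wo}.$$
Then $\sum_{|w|=k}\langle\mu_w,g_w\rangle=\langle p_0,g_\emptyset\rangle$. By Lemma 4, a function obtained after $m\le H-1$ such steps lies in $\mathcal G(\rho')$ with $\rho'=L^m(\rho+8nJKm)$. In particular, $\rho'+2nJ\le(1+\rho)\Lambda$.

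Let $a_j=\mathbb E\langle p^{(j)},g_{\hat w_j}\rangle$. We must bound $|a_k-a_0|$. Condition on the abstract path before time $j$, and write $p=p^{(j)}\in\mathcal R_j$ and $w=\hat w_j$. We have
$$\langle p,g_w\rangle=\sum_o\langle\nu_{p,B_o,\sigma(wo)},g_{wo}\rangle.$$
The conditional mean of $\langle p^{(j+1)},g_{\hat w_{j+1}}\rangle$ is the same sum with $\hat\nu$ in place of $\nu$. Lemma 2 with $\eta=4\delta$ bounds each of the $J$ differences by $30\sqrt{K\delta}\,((1+\rho)\Lambda)^{1/4}$. Summing over $j<k$ finishes the proof. ∎

**Theorem 1 (Polynomial abstraction).** *Under Assumptions 1–3, Algorithm 1 uses $H$ batches and returns a model with $HN$ states. With probability at least $1-\beta$,*
$$|\hat P(\tau)-P(\tau)|\le15HJ\sqrt{K\delta}\,\Lambda^{1/4}\qquad\text{for all tasks }\tau.$$
*In particular, it solves Problem 1 whenever $N/\ell\ge5\cdot10^5\,(HJK)^4\Lambda\,\varepsilon^{-4}$.*

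*Proof.* Apply Proposition 1 with $k=H$ and $\rho=0$, taking $g_w\equiv1$ for $w\in\varphi$ and $g_w\equiv-1$ otherwise. The sum equals $2(\hat P(\tau)-P(\tau))$. The last statement follows by substituting the value of $\delta$. ∎

**Corollary 1 (Synthesis).** *Under the sample bound of Theorem 1, a task $\hat\tau$ maximizing $\hat P$ over the given family solves Problem 2, with lower bound $\hat P(\hat\tau)-\varepsilon$.*

*Proof.* The maximum is attained because $\hat P$ takes finitely many values. On the event of Theorem 1, $P(\hat\tau)\ge\hat P(\hat\tau)-\varepsilon\ge P(\tau)-2\varepsilon$ for every $\tau$ in the family. ∎

**Remark 2 (Dependence on the horizon).** The factor $L^H$ enters only through Lemma 4. Suppose that, in place of Assumption 2, $\|t(\cdot\mid x,u)-t(\cdot\mid x',u)\|_1\le L'\|x-x'\|$. Then $T_ug$ is $L'$-Lipschitz whenever $|g|\le1$. The results of this section hold with $\Lambda=8nJKH+L'$, and Theorem 1 becomes polynomial in $H$.

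**Remark 3 (Unbounded horizons).** Given an $\omega$-regular property over the boxes, let $\varphi$ consist of the words of length $H$ all of whose infinite extensions satisfy it. Then $\hat P(\tau)-\varepsilon$ is a certified lower bound for the property, however the scheduler continues.

Suppose that the probability of satisfying the property without such a prefix of length $H$ is at most $e^{-\gamma H}$ for every $H$. With $H=\lceil\gamma^{-1}\ln(1/\varepsilon)\rceil$, the bound is within $3\varepsilon$ of the truth. The sample exponent is then $4+(\ln L)/\gamma$, with no further dependence on $n$. For properties with no such prefixes, such as invariance, the bound is trivial, as it is in [1, Appendix B].

### 5.3 Reaching the optimal exponent

We now combine the forward densities $\hat\mu_w$ with approximate value functions. Coarse errors in the value functions are nearly invisible to product densities. Fine errors are small in amplitude, so Proposition 1 handles them well.

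**Theorem 2 (One task).** *Under Assumptions 1–3, for any given task $\tau$, $2H$ batches yield an estimate $\tilde P(\tau)$ such that*
$$|\tilde P(\tau)-P(\tau)|\le\Lambda^4\delta^{4/5}$$
*with probability at least $1-3\beta$. Thus $N/\ell\ge9K^2\Lambda^{10}\varepsilon^{-5/2}$ suffices for accuracy $\varepsilon$.*

*Proof.* Run Algorithm 1 on $H$ batches, and assume the event of Lemma 3. Put $\kappa=\lceil\delta^{-2/5}\rceil$.

*1) Fitting value functions.* Let $\lambda_H=0$ and $\lambda_k=L(\lambda_{k+1}+8nJK)$, so that $\lambda_k\le\Lambda$. For $|w|=H$, put $Q_w\equiv1\{w\in\varphi\}$. For $|w|<H$, put $V_w=\sum_o1_{B_o}Q_{wo}$.

For $k=H-1,\dots,1$, take a fresh batch and fix a finite $\delta$-net, in the uniform norm, of the $\lambda_k$-Lipschitz functions $X\to[0,1]$. For each $w$ of length $k$, with $u=\sigma(w)$, choose $Q_w$ in this net such that
$$\Big|\int_CQ_w-\frac1N\sum_j1_C(x_j^u)V_w(y_j^u)\Big|\le2\delta\sqrt\kappa\qquad\text{for all }\kappa\text{-rectangles }C.$$
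If there is none, choose any member of the net.

The function $V_w$ is independent of this batch, and $\ln(2HJ^H2^{n\kappa}/\beta)\le\kappa\ell$. By Hoeffding's inequality, with probability at least $1-\beta$ all these averages are within $\delta\sqrt\kappa$ of $\int_CT_uV_w$. By Lemma 4, $T_uV_w$ is $\lambda_k$-Lipschitz, so a valid choice exists. The residual $D_w=T_uV_w-Q_w$ is then $2\Lambda$-Lipschitz, and
$$\Big|\int_CD_w\Big|\le3\delta\sqrt\kappa\qquad\text{for all }\kappa\text{-rectangles }C.\tag{4}$$

*2) The estimate.* Let $R_w=\sum_o1_{B_o}D_{wo}$ for $|w|\le H-2$. The quantity $\sum_{|w|=k}\langle\mu_w,V_w\rangle$ equals $P(\tau)$ at $k=H-1$. From $k$ to $k+1$ it changes by $\sum_{|w|=k}\langle\mu_w,R_w\rangle$. Hence
$$P(\tau)=\langle p_0,V_\emptyset\rangle+\sum_{|w|\le H-2}\langle\mu_w,R_w\rangle.\tag{5}$$
Using the last batch, and writing $u=\sigma(wo)$ in each term, define
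$$\tilde P(\tau)=\langle p_0,V_\emptyset\rangle+\frac1N\sum_j\sum_{|w|\le H-2}\sum_o(\hat\mu_w1_{B_o})(x_j^u)\big(V_{wo}(y_j^u)-Q_{wo}(x_j^u)\big).$$
Given the earlier batches and the locations, its mean is the right side of (5) with $\hat\mu_w$ in place of $\mu_w$. Each $\hat\mu_w$ is at most $K$ times its mass, so the $j$-th summand is at most $HJK$ in absolute value. With probability at least $1-\beta$, the estimate is therefore within $HJ\delta$ of its mean.

It remains to bound $\sum_{|w|=k}\langle\hat\mu_w-\mu_w,R_w\rangle$ for each $k$.

*3) Splitting the residual.* On each axis, take the piecewise linear hat functions with nodes at the centres of the $\kappa$ intervals, extended constantly beyond the outer centres. They sum to one, and each has integral $1/\kappa$. Let $h_c$ be their product associated with the cell $c$, and put
$$SD=\sum_ch_c\,\kappa^n\!\int_cD.$$
If $D$ is $2\Lambda$-Lipschitz, then $|D-SD|\le3\Lambda/\kappa$. Each partial derivative of $SD$ is at most $2\Lambda$ in absolute value, so $D-SD$ is $2(n+1)\Lambda$-Lipschitz. Let $R_w'=\sum_o1_{B_o}SD_{wo}$.

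*4) The coarse part.* For $p\in\mathcal P$ and a box $B$, we have $\langle p1_B,SD\rangle=\langle q,D\rangle$, where
$$q=\sum_c\kappa^n\langle p1_B,h_c\rangle1_c.$$
This is a nonnegative product function, constant on cells and bounded by $K$. Lemma 1 and (4) give $|\langle p,R'_w\rangle|\le3JK\delta\sqrt\kappa$. The masses of the $\mu_w$ with $|w|=k$ sum to one, as do those of the $\hat\mu_w$. The coarse part thus contributes at most
$$6JK\delta\sqrt\kappa\le9JK\delta^{4/5}.$$

*5) The fine part.* We have $R_w-R_w'=(3\Lambda/\kappa)g_w$ with $g_w\in\mathcal G(\rho)$ and $1+\rho\le3n\kappa$. By Proposition 1, it contributes at most
$$\frac{3\Lambda}\kappa\cdot30HJ\sqrt{K\delta}\,(3n\kappa\Lambda)^{1/4}\le119HJ\sqrt K\,n^{1/4}\Lambda^{5/4}\delta^{4/5}.$$

Summing over $k$ and adding the sampling error gives at most $129H^2JKn^{1/4}\Lambda^{5/4}\delta^{4/5}$. This is at most $\Lambda^4\delta^{4/5}$, because $nJKH\le\Lambda/8$ and $\Lambda\ge8$. ∎

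**Corollary 2 (All tasks).** *Fix $n,K,L,J,H,|U|$ and $\beta$. Under Assumptions 1–3, Problems 1 and 2 can be solved from $O(\varepsilon^{-5/2}\log(1/\varepsilon))$ transitions, by a model with $O(\varepsilon^{-4}\log(1/\varepsilon))$ states.*

*Proof.* Let $m=\lceil8nJKH/\varepsilon\rceil$. Rounding all box endpoints up to multiples of $1/m$ turns a task $\tau$ into a task $\tau'$. The two observation maps differ on a set of volume at most $2nJ/m$, and every $x[k]$ has density at most $K$. Hence $|P(\tau)-P(\tau')|\le\varepsilon/4$.

The number of rounded tasks is polynomial in $1/\varepsilon$. Theorem 2 and a union bound estimate all of them within $\varepsilon/8$ from the stated number of transitions. Then $|\tilde P(\tau')-P(\tau)|\le3\varepsilon/8$ for all $\tau$.

By Theorem 1, there exists a model of the stated size with error at most $\varepsilon/4$ on all tasks. So some model of that size satisfies $|\hat P(\tau)-\tilde P(\tau')|\le5\varepsilon/8$ for all $\tau$. Any such model has error at most $\varepsilon$, and we return one. Problem 2 follows as in Corollary 1. ∎

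## 6 Optimality

The lower bounds hold for a single fixed task, with $K=J=2$, $H=3$, $L=1$, $U=\{1,2\}$ and $p_0\equiv1$. The scheduler plays input 1 and then input 2. The specification asks that the first coordinate of $x[2]$ be less than $1/2$.

An *$\varepsilon$-verifier* for a class of systems receives $N$ transitions per input. For every system in the class, it must estimate $P(\tau)$ within $\varepsilon$ with probability at least $3/4$.

### 6.1 Test systems

We specify an input by marginal densities that are at least $1/2$. We take $v_i$ uniform and let $f_i$ be the quantile function of the $i$-th marginal. If two such distribution functions differ by at most $r$, their quantile functions differ by at most $2r$. So Assumption 2 holds with $L=1$ whenever the marginal distribution functions are $\frac12$-Lipschitz in $x$.

**Input 2.** Given $g:X\to[-\frac14,\frac14]$, the first successor coordinate has density $1+2g(x)$ on $[0,\frac12)$ and $1-2g(x)$ on $[\frac12,1)$. The other coordinates are uniform. This input is admissible if $g$ is $\frac12$-Lipschitz, and
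$$P(\tau)=\tfrac12+\iint t(y\mid x,1)\,g(y)\,dy\,dx.\tag{6}$$

**Input 1.** Fix $\kappa$ and $d\le n$. Let $c(y)\in[\kappa]^n$ index the cell of $y$. Let $\psi(x)\in[0,1]$ be $2\kappa$ times the distance from $x$ to the boundary of its cell. Put
$$\Phi(y)=\prod_{i\le d}\sin(2\pi\kappa y_i).$$
Each source cell is given functions $\zeta_1,\dots,\zeta_d:[\kappa]\to\{\pm1\}$ and signs $e_1,\dots,e_d$ with product $1$. For $x$ in that cell, the $i$-th marginal density is
$$1+\frac{\psi(x)}{2d}\,e_i\,\zeta_i(c_i(y))\sin(2\pi\kappa y_i)\qquad(i\le d),$$
and the remaining marginals are uniform. The joint density is at most $(1+\frac1{2d})^d\le2$.

Each marginal distribution function differs from the uniform one by $\psi(x)$ times a cell-dependent function bounded by $1/(2d\pi\kappa)$. The function $\psi$ is $2\kappa$-Lipschitz and vanishes on cell boundaries. The distribution functions are therefore $\frac12$-Lipschitz in $x$, however the choices vary between cells.

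Write $z(c)=\prod_{i\le d}\zeta_i(c_i)$. Averaging the joint density over uniformly random signs $e$ with product $1$ gives
$$1+\Big(\frac{\psi(x)}{2d}\Big)^d\Phi(y)\,z(c(y)).\tag{7}$$
Suppose $g(y)=\Phi(y)G(c(y))$, where $G$ depends only on the first $d$ indices. Then $g$ is Lipschitz with constant $2\pi\kappa d\max|G|$. For every $e$, and with $c$ uniform,
$$\int t(y\mid x,1)g(y)\,dy=\Big(\frac{\psi(x)}{4d}\Big)^d\,\mathbb E_c[G(c)z(c)].\tag{8}$$
The constant $m_d=\int(\psi/(4d))^d>0$ depends only on $n$ and $d$.

### 6.2 The exponent 5/2

**Theorem 3.** *For each $n\ge10$ there is $c_n>0$ such that, for all small $\varepsilon$, every $\varepsilon$-verifier for the systems satisfying Assumptions 1–3 needs*
$$N\ge c_n\,\varepsilon^{-5/2}\,(\ln(1/\varepsilon))^{-5/4}.$$

*Proof.* Take $d=6$ and a dyadic $\kappa\ge8$. Let $W_1,\dots,W_\kappa$ be the rows of a Hadamard matrix of order $\kappa$. For $a\in[\kappa]^2$, define
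$$z_a(c)=W_{a_1}(c_1)W_{a_2}(c_2)\prod_{i=3}^6\zeta_i^a(c_i),\qquad Z=\sum_az_a,$$
where all values $\zeta_i^a(\cdot)$ are independent uniform signs. The $z_a$ are orthonormal, whatever these signs are.

Each source cell independently draws a uniform $a$ and uniform signs $e$ with product $1$, and uses the six factors of $z_a$. For a uniform sign $\vartheta$, let
$$G=\vartheta\alpha Z,\qquad\alpha=\frac1{96\pi\kappa^2\sqrt{\ln\kappa}}.$$
We always have $|g|\le1/4$. By (6) and (8), $P(\tau)=\frac12+\vartheta\alpha m_6$.

Each $Z(c)$ is a sum of $\kappa^2$ independent signs. Hence $\max|Z|\le4\kappa\sqrt{\ln\kappa}$, except with probability $2\kappa^{-2}$. On this event $g$ is $\frac12$-Lipschitz and the system is admissible. If $\varepsilon<\alpha m_6$, a verifier therefore recovers $\vartheta$ with probability at least $\frac34(1-2\kappa^{-2})>0.7$.

We show that this is impossible for $N\le\kappa^5/10$. The source cells of the input-1 samples are distinct, except with probability $N^2/\kappa^n\le0.01$. At that cost in total variation, we may let every sample draw its own pair $(a,e)$. Call the resulting law of the data $\mathbb Q_\vartheta$, and let $\mathbb Q_0$ be the uniform law.

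Given $Z$, the samples are now independent. By (7), their densities on $X^2$ for the two inputs are
$$1+\kappa^{-2}(\psi(x)/12)^6\,\Phi(y)Z(c(y))\qquad\text{and}\qquad1\pm2\vartheta\alpha\,\Phi(x)Z(c(x)),$$
where the sign records whether $y_1<1/2$.

Let $Z'$ be an independent copy of $Z$ and put $Y=\mathbb E_c[Z(c)Z'(c)]$. For input $u$, the inner product of the densities under $Z$ and $Z'$ is $1+A_uY$, for a constant $A_u\in[0,\kappa^{-4}]$. Consequently
$$1+\chi^2(\mathbb Q_\vartheta\,\|\,\mathbb Q_0)=\mathbb E\,(1+A_1Y)^N(1+A_2Y)^N\le\mathbb E\,e^{\lambda\kappa Y},$$
where $\lambda=N(A_1+A_2)/\kappa\le1/5$.

By orthogonality of the Hadamard rows, $Y$ is a sum of $\kappa^2$ independent copies of $r_1r_2r_3r_4$. Here the $r_i$ are independent, and each is an average of $\kappa$ independent uniform signs. Such an average satisfies $\mathbb Ee^{\theta r}\le e^{\theta^2/(2\kappa)}$. Integrating this against a Gaussian gives $\mathbb Ee^{\theta\kappa r^2/2}\le(1-\theta)^{-1/2}\le1+\theta$ for $0\le\theta\le1/2$. Hence
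$$\mathbb Ee^{\lambda\kappa r_1r_2r_3r_4}\le\mathbb Ee^{\lambda^2\kappa r_2^2r_3^2r_4^2/2}\le1+\lambda^2\,\mathbb Er_3^2r_4^2=1+\lambda^2/\kappa^2.$$
It follows that $\chi^2\le e^{1/25}-1$, and so each $\mathbb Q_\vartheta$ is within $0.11$ of $\mathbb Q_0$ in total variation.

The two original data laws are thus within $0.24$ of each other. No test recovers $\vartheta$ with probability above $0.62$. Taking the largest dyadic $\kappa$ with $\alpha m_6>\varepsilon$ proves the theorem. ∎

### 6.3 The necessity of independence

**Theorem 4.** *For all $n\ge1$ and $\varepsilon>0$, every $\varepsilon$-verifier for the systems satisfying only Assumptions 2 and 3 needs*
$$N\ge\Big\lfloor\frac1{9(n+1)\varepsilon}\Big\rfloor^{(n+2)/2}.$$

*Proof.* Let $\kappa$ be the integer above, and assume $\kappa\ge1$. Halve every cell along the first axis, and select one half of each cell independently and uniformly. Under input 1, let the successor be uniform on the selected halves, regardless of $x$. Its density is at most $2$.

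Let $\Delta(y)$ be the distance from $y$ to the boundary of its half-cell. For a uniform sign $\vartheta$, put $g=\vartheta\Delta/2$ on the selected halves and $g=-\vartheta\Delta/2$ on the others. Then $g$ is $\frac12$-Lipschitz and $|g|\le1/(8\kappa)$. The mean of $\Delta$ is at least
$$\int_0^{1/(4\kappa)}(1-4\kappa r)^n\,dr=\frac1{4\kappa(n+1)}.$$
By (6), $\vartheta(P(\tau)-\frac12)>\varepsilon$. A verifier thus recovers $\vartheta$ with probability at least $3/4$, which requires total variation at least $1/2$ between the two data laws.

Condition on the input-1 data, on the sources of the input-2 data, and on the restriction of $g$ to the cells that contain no input-1 successor. The law of this information does not depend on $\vartheta$. Given it, the input-2 successors are independent, and only those whose source lies in one of the remaining cells depend on $\vartheta$.

Their expected number is at most $N^2/\kappa^n$. Each contributes Kullback–Leibler divergence at most $4g^2/(\frac14-g^2)\le4/(15\kappa^2)$. Pinsker's inequality gives $\frac14\le\frac2{15}N^2/\kappa^{n+2}$, and so $N\ge\kappa^{(n+2)/2}$. ∎

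At $\varepsilon=1/(18(n+1))$, Theorem 4 requires $2^{(n+2)/2}$ samples. With independent noise and the same parameters, Theorem 1 requires polynomially many in $n$.

**Remark 4 (The other restrictions).** Input 2 alone explains three features of our setting.

- *Initial state.* From a fixed state $x_0$, verification includes estimating the Lipschitz regression function $g$ at a point. This needs $\Omega(\varepsilon^{-(n+2)})$ samples [20], as does any method that estimates transition probabilities accurately at every state. If transitions from $x_0$ are also available, our results do apply. For each $u$, add an input whose kernel is $T(\cdot\mid x_0,u)$ at every state, and play it first.
- *Controllers.* With two inputs built from $g$ and $-g$, near-optimal unrestricted state feedback includes classification with a Lipschitz regression function. This also needs $\Omega(\varepsilon^{-(n+2)})$ samples [21].
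- *Density bound.* Let $p_0$ be uniform on $B=[0,\frac12)^n$, so that $K=2^n$. Let $g=\pm\frac12\operatorname{dist}(\cdot,\partial B)$ on $B$ and $g=0$ elsewhere. The one-step probabilities are $\frac12\pm\frac1{8(n+1)}$, and only samples starting in $B$ distinguish them. Any smaller error thus requires $N\ge K/2$.

## 7 Conclusion & Future Work

For Lipschitz systems with bounded densities, independent noise changes the statistical complexity of abstraction, even with a complete dependency graph. Given uniformly sampled transitions and a random initial state, one small factored model serves all bounded-horizon tasks on $J$ boxes. The optimal sample exponent is at most $5/2$ in all dimensions, with equality for $n\ge10$. Without independence, it grows linearly in $n$.

We have not optimized the constants or the powers of $K$ and $\Lambda$, and Algorithm 1 is not a practical procedure. The exact exponent for $n<10$ remains open. So does the extension to systems with some noise-free coordinates, such as the unicycle in [1].

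## Appendix A The Cost of Efficient Verification

The following unproved hypothesis is a planted form of the conjectured hardness of random XOR formulas [17, 18]. Fix $n\ge3$. Draw uniformly random functions $\zeta_1,\dots,\zeta_n:[\kappa]\to\{\pm1\}$ and put $z(c)=\prod_i\zeta_i(c_i)$. A *planted* sample is a pair $(c,b)$, where $c\in[\kappa]^n$ is uniform and $b=z(c)$ with probability $3/4$, and $b=-z(c)$ otherwise. In a *null* sample, $b$ is an independent uniform sign.

**Hypothesis (Noisy XOR).** For no $\gamma>0$ can a randomized algorithm running in time polynomial in $\kappa$ distinguish $\kappa^{n/2-\gamma}$ planted samples from as many null samples with constant advantage.

**Theorem 5.** *Fix $n\ge3$ and $\gamma>0$, and assume this hypothesis. In the setting of Section 6, no $\varepsilon$-verifier for Assumptions 1–3 both runs in time polynomial in $1/\varepsilon$ and uses $N\le\varepsilon^{-(n/2-\gamma)}$ transitions per input.*

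*Proof.* Use the test system with $d=n$, the functions $\zeta_i$ in every source cell, and independent random signs $e$ in each cell. Take $G=\vartheta\alpha z$ with $\alpha=1/(4\pi n\kappa)$. This system is admissible, and $P(\tau)=\frac12+\vartheta\alpha m_n$. Put $\varepsilon=\alpha m_n/2=\Theta(1/\kappa)$.

Choose $\vartheta$ at random and turn each sample $(c,b)$ into one transition.

- For input 1, draw $x$ uniformly. Draw $y$ in the cell $c$ with density proportional to $1+2b(\psi(x)/(2n))^n\Phi(y)$.
- For input 2, draw $x$ uniformly in the cell $c$. Draw its successor using the value $2b\vartheta\alpha\Phi(x)$ in place of $g(x)$.

These distributions can be sampled in polynomial time with negligible error.

In the planted case, $\mathbb E[2b\mid c]=z(c)$. By (7), the data are then within total variation $N^2/\kappa^n=o(1)$ of data from the test system. The verifier recovers $\vartheta$ with probability at least $3/4-o(1)$. In the null case, the data are independent of $\vartheta$, and it succeeds with probability $1/2$. Since $2N\le\kappa^{n/2-\gamma/2}$ for large $\kappa$, this contradicts the hypothesis. ∎

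## Appendix B Near-Linear Time for Marginals of Bounded Variation

The test systems above oscillate rapidly. Excluding such oscillation gives an efficient verifier. The condition below holds for marginals that are unimodal with uniformly bounded densities. It replaces Assumption 2, so the dynamics need only be measurable in $x$.

**Theorem 6.** *Suppose Assumptions 1 and 3 hold, and every marginal density of $t(\cdot\mid x,u)$ and of $p_0$ has total variation at most $b$. Fix $n,K,b,J,H,|U|$ and $\beta$. For any given task, $P(\tau)$ can be estimated within $\varepsilon$, with confidence $1-\beta$, from $O(\varepsilon^{-2})$ transitions. Given the Haar coefficients of $p_0$, this takes $O(\varepsilon^{-2}\log^n(1/\varepsilon))$ arithmetic operations.*

*Proof.* On one axis, let $\Delta_0=E_1$ and $\Delta_j=E_{2^j}-E_{2^{j-1}}$. A density $q$ of variation at most $b$ satisfies $\|\Delta_jq\|_1\le b2^{-j}$ for $j\ge1$. Let
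$$\Pi=\sum_{j_1+\dots+j_n\le r}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_n}.$$
This is the orthogonal projection onto the span of $D=O(r^{n-1}2^r)$ orthonormal Haar functions $e$.

For $p=p_0$ or $p=t(\cdot\mid x,u)$, the $L^1$ norm of each term factorizes over the axes. Hence $\|p-\Pi p\|_1\le\eta=O(r^{n-1}2^{-r})$. Choose the least $r$ with $(1+\eta)^{H+1}-1\le\varepsilon/2$. Then $D=O(\varepsilon^{-1}\log^{2n}(1/\varepsilon))$, so $D\le N$ for $N$ a large multiple of $\varepsilon^{-2}$.

Put $G_w\equiv1\{w\in\varphi\}$ for $|w|=H$. For $|w|=k<H$, use batch $k$ to define
$$G_w=\sum_ee\,\sum_o\frac1N\sum_je(x_j^u)1_{B_o}(x_j^u)\,G_{wo}(y_j^u),\qquad u=\sigma(wo).$$
The estimate is $\langle p_0,G_\emptyset\rangle$. Each point lies in the support of $O(r^n)$ basis functions, which gives the running time.

*Bias.* The batches are independent, so
$$\mathbb EG_w=\Pi\sum_o1_{B_o}T_{\sigma(wo)}\mathbb EG_{wo}.$$
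This is the exact backward recursion with $\Pi$ inserted. For bounded $F$, we have $|T_u\Pi F-T_uF|\le\eta\sup|F|$, and likewise $|\langle p_0,\Pi F-F\rangle|\le\eta\sup|F|$. By induction, the bias is at most $(1+\eta)^{H+1}-1\le\varepsilon/2$, and $\|\mathbb EG_w\|_2=O(1)$.

*Variance.* We show by backward induction that $\mathbb E\|G_w\|_2^2=O(1)$ and that $\operatorname{Var}\langle q,G_w\rangle=O(\|q\|_2^2/N)$ for all $q\in L^2$. Both statements are clear for $|w|=H$.

Given the later batches, $\langle q,G_w\rangle$ is a sum of $J$ averages. Each averages $N$ i.i.d. terms whose second moment is at most $K\|q\|_2^2\|G_{wo}\|_2^2$. The conditional mean is $\sum_o\langle q_o,G_{wo}\rangle$, where
$$q_o=\int_{B_o}(\Pi q)(x)\,t(\cdot\mid x,\sigma(wo))\,dx,\qquad\|q_o\|_2\le K\|q\|_2.$$
The law of total variance and the induction hypothesis give the variance bound. Summing it over the $D\le N$ basis functions gives $\mathbb E\|G_w\|_2^2=O(1)$.

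Finally, take $q=p_0$ and apply Chebyshev's inequality. ∎
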